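# How Many Probes Does Real-time Estimation of DoS Duration Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing real-time estimators of denial-of-service (DoS) duration monitor the channel continuously and without error. We determine how little observation is enough. The defender probes the channel at random, adaptively chosen instants, with known error probabilities. Almost surely, its estimate must eventually be a valid duration-bound (duration being counted from time zero) and stay away from one.

Consider attacks fixed in advance, and let $\alpha\ge1$. Suppose that an attack leaving a fraction $\eta$ of every initial interval free must, with probability at least $1/2$, be credited with a free fraction of at least a constant times $\eta^\alpha$. Then the optimal number of probes up to time $t$ is $\log t$ times the $(\lfloor\alpha\rfloor+1)$-fold iterated logarithm of $t$: every positive multiple suffices, and no smaller order does. Even without an accuracy requirement, no budget of smaller order than all of these suffices. The same threshold governs impulsive stabilization at a bounded control rate when the scheduler sees only the probes. Against attackers who react to past probes, the optimal order is $\log t\log\log t$.

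## I. Introduction

A denial-of-service (DoS) attack blocks the channel of a networked control system at times chosen by an adversary. De Persis and Tesi [1] showed that a controller can be designed from two numbers, which bound the average duration and the average frequency of the attack. A defender seldom knows these numbers. Sun, Lu, Ho and Li [2] therefore introduced a *DoS estimator*, whose outputs become valid bounds after a finite time for every attack outside three *edge cases*.

That estimator replaces prior knowledge by observation, and it needs a great deal of it. Its input is the exact attack history at every instant, and detection errors are left as an open direction in [2]. This paper asks how far the observation can be reduced. We let the defender see the channel only through isolated, noisy *probes*, and we count them.

The closest work after [2] is [3], which obtains convergent estimates when the attack's averages are asymptotically the same over all long windows. It also uses the exact history. Its Remark 5 notes that continuous monitoring is costly and suggests a periodic test signal. This takes a number of probes linear in $t$, and Proposition 1 below shows that no fixed period covers all the attacks admitted in [2]. We know of no earlier sublinear upper bound, and no lower bound, for this problem.

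Several of our tools come from elsewhere. Cetinkaya *et al.* [4] showed that random transmission times make the attack frequency irrelevant. Chandar and Tchamkerten [5] detect a transient change between two known distributions with a cascade of increasingly expensive confirmation stages, and our estimator uses such a cascade. Iterated logarithms are known to appear when the number of adaptive rounds is limited by assumption [6]. Our model has no such limit: the duration constraint itself limits the number of useful stages. Our lower bound also uses the standard device of averaging likelihood ratios over the location of a signal [7].

The contributions are in three parts. The first is the exact order of the number of probes for attacks fixed in advance. The estimator of [2] has *order* 1: if a fraction $\eta$ of every initial interval is free, it reports a free fraction of at least a constant times $\eta$. Allowing $\eta^\alpha$ in place of $\eta$ gives a staircase (Theorems 1 and 2):

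$$
\underbrace{\log t\,\log\log t}_{1\le\alpha<2},\qquad
\underbrace{\log t\,\log\log\log t}_{2\le\alpha<3},\qquad\dots
$$

The upper bounds tolerate detection errors of known probability and need only one of the three edge cases to be excluded. The lower bounds hold with error-free probes and with all three excluded. However conservative the estimator is, $O(\log t)$ probes never suffice, and neither do $O(\log t\log^*t)$.

The second part concerns attackers who react to past probes. Against them the staircase disappears, and the optimal order is $\log t\log\log t$ (Theorem 3).

Finally, the threshold is not an artifact of estimating first and controlling afterwards. It also holds for impulsive stabilization at a bounded control rate, for any scheduler whose only information is its probes (Theorem 4).

We write $|\cdot|$ for Lebesgue measure, and "a.s." for "almost surely". Put $\ln_1x:=\max\{1,\ln x\}$, $\ln_{i+1}x:=\ln_1(\ln_ix)$, and

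$$
L_k(t):=\ln_1t\cdot\ln_{k+1}t,\qquad k\in\mathbb N_+ .
$$

The total variation distance between two laws is $\sup_E|P(E)-Q(E)|$. We use Hoeffding's inequality [8] in the following form. The average of $n$ independent variables, each ranging over an interval of length $1/q$, exceeds its mean by $\gamma$ or more with probability at most $e^{-2nq^2\gamma^2}$. The same bound holds for the lower tail.

## II. DoS estimation from probes

### A. Problem formulation

We use the attack model of [2]. A *DoS sequence* $\xi$ is a finite or infinite sequence of intervals $\{h_n\}\cup[h_n,h_n+\tau_n)$ with $h_{n+1}>h_n+\tau_n$. The attacked and free parts of $[u,v]$ are $\Xi(u,v)$ and $\Theta(u,v)$. The number of launches $h_n$ in $[0,t]$ is $n_\xi(0,t)$.

**Definition 1** ([1], in the form used in [2]). A number $B_d\in[0,1]$ is a *duration-bound* of $\xi$ if $|\Xi(0,t)|-B_dt$ is bounded above. A number $B_f$ is a *frequency-bound* if $n_\xi(0,t)-B_ft$ is bounded above.

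Define the free fraction and its lower limit by

$$
g(t):=|\Theta(0,t)|/t,\qquad g_\xi:=\liminf_{t\to\infty}g(t).
$$

Directly from the definition (see also [2, Lemma 1]),

$$
1-B_d<g_\xi\ \Longrightarrow\ B_d\text{ is a duration-bound}\ \Longrightarrow\ 1-B_d\le g_\xi. \tag{1}
$$

We call $\xi$ *regular* if it is not an edge case of [2]. This means that $g_\xi>0$, that $\xi$ has a finite frequency-bound, and that $\sup_n\tau_n<\infty$.

A *probe* at time $s$ returns a report $y\in\{0,1\}$. Independently of the past, $y=1$ with probability $1-q_1$ if $s$ is attacked, and with probability $q_0$ if it is free. The error probabilities are known, and $q:=1-q_0-q_1>0$. The *corrected report* $Y:=(y-q_0)/q$ has mean 1 at attacked instants and mean 0 at free ones. Probes are *exact* if $q_0=q_1=0$.

**Definition 2.** A *probing estimator* holds a private random seed. It chooses nondecreasing probe times, finitely many in each bounded interval, as measurable functions of the seed and the earlier reports. From the seed and the reports up to $t$, it computes a right-continuous output $\hat B_d(t)\in[0,1]$. Its *record* consists of the seed and all reports. The number of probes in $[0,t]$ is $N(t)$, and the *margin* is

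$$
M:=\liminf_{t\to\infty}\big(1-\hat B_d(t)\big).
$$

Except in Section II-D, the sequence $\xi$ is fixed in advance. It may depend on the defender's algorithm, but not on the seed.

**Problem 1** *(Real-time estimation from probes).* Design a probing estimator such that, for every regular $\xi$, a.s.

- a) $\hat B_d(t)$ is a duration-bound of $\xi$ for all sufficiently large $t$;
- b) $M>0$.

Requirement a) is that of [2, Problem 1]. Requirement b) excludes outputs such as $t/(1+t)$, which need no observation. It is the property used in [2] to keep the sampling intervals away from zero. By (1), every solution satisfies

$$
0<M\le g_\xi\quad\text{a.s., for every regular }\xi. \tag{2}
$$

The impulsive control rate in [2] is proportional to $1/(1-\hat B_d)$, so a small margin is expensive. We grade estimators accordingly.

**Definition 3.** An estimator has *order* $\alpha\ge1$ if there is $\theta>0$ such that, for every $\eta\in(0,1]$ and every regular $\xi$ with $g(t)\ge\eta$ for all $t>0$,

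$$
\mathbb P(M\ge\theta\eta^\alpha)\ge1/2 .
$$

With parameters $\epsilon_0$ and $\theta$, the continuously monitoring estimator of [2] satisfies $1-\hat B_d\ge\min\{1-\epsilon_0,\theta\inf_tg(t)\}$, so it has order 1. The next result explains why we randomize and why we estimate only the duration.

**Proposition 1.** Even with exact probes, the following hold.

1. No deterministic estimator that makes $O(t)$ probes in the absence of attack solves Problem 1.
2. No probing rule produces an estimate $\hat B_f(t)$ that, for every regular $\xi$, is a.s. bounded and eventually a frequency-bound.

*Proof.* 1) Run a supposed solution without attack, and let $M>0$ be its margin. The probe times and the integers cut $[0,\infty)$ into intervals of length at most 1, of which $O(t)$ meet $[0,t]$. Attack the middle fraction $1-M/2$ of each. This sequence is regular, leaves the record unchanged, and has $g_\xi=M/2$. That contradicts (2).

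2) Without attack, choose $F>0$ with $\mathbb P(\sup_t\hat B_f(t)<F)>0$. Only countably many instants are probed with positive probability. Hence, for some $\varphi>0$, a.s. none of the instants $\varphi+n/F$ is probed. Attacks of length zero at these instants do not change the law of the record, yet every frequency-bound is then at least $F$. $\square$

Section III shows that a randomized scheduler does not need the frequency.

### B. Solution to Problem 1: The staged estimator

To raise its estimate, the defender needs evidence against the hypothesis that $g\ge\eta$ at all times. The amount of evidence available depends on how deep $g$ dips.

**Example 1.** Let $[0,\varepsilon t)$ be free and $[\varepsilon t,t)$ be attacked. An attacker obeying $g\ge\eta$ can block an entire interval $[u,v)$ whenever $v/u\le1/\eta$. Thus an attacked interval refutes the hypothesis by itself only if $v/u>1/\eta$. The interval $[\varepsilon t,t)$ contains $k$ consecutive such intervals exactly when $\varepsilon<\eta^k$.

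The following lemma shows that this example is essentially the worst case.

**Lemma 1.** Let $\eta\in(0,1]$, $\rho>1$ and $g(t)\le\rho^{-2k-1}\eta^k$. Then there are integer powers $v_0<\dots<v_k$ of $\rho$, with $v_k\le t<\rho v_k$, such that for $1\le i\le k$

$$
|\Xi(v_{i-1},v_i)|\ge\Big(1-\frac\eta\rho\Big)v_i,\qquad
\frac{v_i}{v_{i-1}}\le\frac{\rho^4}{\eta(\rho-1)}. \tag{3}
$$

*Proof.* See Appendix A. $\square$

The estimator guesses such a chain and tests its intervals in turn. Each test is exponentially more expensive than the previous one and is run only if the previous one passes.

Fix $k\in\mathbb N_+$, $\theta,\delta\in(0,1)$ and $c>0$. Put $\rho:=\theta^{-1/(3k+2)}$ and

$$
\eta_m:=\rho^{-m},\qquad
\gamma_m:=\frac{\eta_m}{2}\Big(1-\frac1\rho\Big),\qquad
R_m:=\Big\lceil\log_\rho\frac{\rho^4}{\eta_m(\rho-1)}\Big\rceil. \tag{4}
$$

The estimator passes through *levels* $m=0,1,\dots$. Level $m$ begins at time $T_m$, where $T_0=0$, and during it the output is

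$$
\hat B_d(t):=1-\rho^{-2k-2}\eta_m^k. \tag{5}
$$

At each instant $\rho^j>T_m$, $j\ge1$, the level starts a *trial* with probability $\pi_m$, a constant given in (9) below. Trials use independent randomness and may overlap. Trial $j$ proceeds as follows.

1. Draw $d_1,\dots,d_k$ independently and uniformly from $\{1,\dots,R_m\}$. Put $v_0:=\rho^j$ and $v_i:=\rho^{d_i}v_{i-1}$.
2. In stage $i$, probe at $n_i$ independent uniform instants of $(v_{i-1},v_i)$, where
$$
n_i:=\Big\lceil\frac{x_i}{2q^2\gamma_m^2}\Big\rceil,\qquad x_i:=\ln\frac4\delta+2\ln_{k+1-i}j. \tag{6}
$$
3. Let $\hat z_i$ be $1-v_{i-1}/v_i$ times the average of these corrected reports. The stage *passes* if $\hat z_i>1-\eta_m+\gamma_m$. Otherwise the trial stops.

The level ends as soon as a trial has passed all $k$ stages. It also ends if a probe due at time $t$ would bring the number of probes of this level above $2^{-m-1}cL_k(t)$, in which case that probe is not made. When a level ends, its trials are discarded and the next level begins. Each level passes a new power of $\rho$, so $T_m\ge\rho^m$ for $m\ge1$.

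**Theorem 1.** For every DoS sequence $\xi$ fixed in advance, the staged estimator has the following properties.

1. Surely, $N(t)\le cL_k(t)$ for all $t$.
2. If $g_\xi>0$, then a.s. $\hat B_d$ changes finitely often, and its final value is a duration-bound smaller than 1.
3. If $g(t)\ge\eta>0$ for all $t\ge1$, then with probability at least $1-\delta$ we have $1-\hat B_d(t)\ge\theta\eta^k$ for all $t$.

In particular, it solves Problem 1 and has order $k$.

*Proof.* See Appendix B. $\square$

**Remark 1.** For $k=1$, item 3 gives, with probability $1-\delta$, the margin $\theta\eta$ that [2] obtains from exact continuous monitoring. Neither a finite frequency-bound nor a bound on $\tau_n$ is needed.

**Remark 2.** As in [2, Theorem 1], no bound is claimed on the time at which the estimate becomes valid. A small $c$ is bought with small $\pi_m$, and therefore with slow learning. The theorem identifies a limit, and its constants are not tuned for practice.

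### C. Number of probes required for a reliable estimation

We say that an estimator *uses $o(L_k)$ probes* if $N(t)/L_k(t)\to0$ a.s. for every regular $\xi$. No uniformity in $\xi$ is required.

**Theorem 2.** Even with exact probes, the following hold.

1. For each $k\in\mathbb N_+$, no solution of Problem 1 of order $\alpha<k+1$ uses $o(L_k)$ probes.
2. No solution of Problem 1 uses $o(L_k)$ probes for all $k$ simultaneously.

*Proof.* See Appendix C. $\square$

An estimator of order $\lfloor\alpha\rfloor$ also has order $\alpha$, so Theorems 1 and 2 match.

**Corollary 1.** For every $\alpha\ge1$ and $c>0$, Problem 1 has a solution of order $\alpha$ with $N(t)\le cL_{\lfloor\alpha\rfloor}(t)$. It has no solution of order $\alpha$ that uses $o(L_{\lfloor\alpha\rfloor})$ probes.

**Remark 3.** Theorem 2 uses only (2), so it also covers estimates that are valid only in the limit. It does rely on duration being counted from time zero, as in [2], [3]. We claim no lower bound for the smaller class of attacks that are constrained on every window $[u,v]$.

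### D. Attackers who react to the probes

A *reactive attacker* decides whether $t$ is attacked from its own randomness and from the times and reports of the probes made strictly before $t$. Formally, the indicator of the attack is predictable with respect to these data. Such an attacker can wait until a cheap first stage has failed by chance, which makes staging useless.

**Theorem 3.**

1. For all $\theta,\delta\in(0,1)$ there is a probing estimator with the following properties against every reactive attacker. A.s. on the event $\{g_\xi>0\}$, requirements a) and b) hold and $N(t)=O(L_1(t))$, with a random implied constant. With probability at least $1-\delta$, we have $1-\hat B_d(t)\ge\theta\inf_{s\ge1}g(s)$ for all $t$.
2. Even with exact probes, no estimator that uses $o(L_1)$ probes meets a) and b) a.s. against every reactive attacker whose DoS sequence is a.s. regular.

*Proof.* See Appendix D. $\square$

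## III. Anti-DoS impulsive stabilization from probes

### A. Problem formulation

Consider the impulsive control system of [2, Section IV]. Impulses are attempted at instants $t_1<t_2<\cdots$ and take effect only at free instants. We assume a Lyapunov function $V$ that grows at rate at most $\beta>0$ and is multiplied by at most $\mu\in(0,1)$ at each successful impulse. If $S(t)$ counts the successes in $[0,t]$, then along solutions

$$
V(t)\le V_0\,\mu^{S(t)}e^{\beta t}, \tag{7}
$$

where $V_0$ is the initial value. Equality holds for the *scalar plant* $\dot X=\beta X$ with impulses $X\mapsto\mu X$ and $V=|X|$. Put $a:=\beta/|\ln\mu|$.

As in [2], the control instants are chosen from attack information and not from the state. Here that information consists of the probes alone. An acknowledged control attempt counts as a probe.

**Problem 2** *(Stabilization from probes).* Choose probe times and control instants causally from a private seed and the reports, so that for every regular $\xi$ fixed in advance, a.s.

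- a) $V(t)\le CV_0e^{-\zeta t}$ for all $t$, with some $C<\infty$ and $\zeta>0$;
- b) $\underline\Delta:=\inf_n(t_{n+1}-t_n)>0$.

The quantities $C$, $\zeta$ and $\underline\Delta$ may be random and may depend on $\xi$.

### B. Solution to Problem 2: The randomized control sequence

Run the staged estimator. Divide time into consecutive slots, where a slot starting at $t$ has length $(1-\hat B_d(t))/(8a)$. Toss a fair coin for each slot, and call a slot *active* if its coin shows heads and the previous coin shows tails. In each active slot, attempt one impulse at a uniformly distributed instant, as in [4]. These random choices are independent of the estimator.

**Theorem 4.**

1. For every $k\in\mathbb N_+$ and $c>0$, this design solves Problem 2 with $N(t)\le cL_k(t)$ and $\zeta=\beta/2$. It meets a) and b) a.s. for every fixed $\xi$ with $g_\xi>0$.
2. Consider the scalar plant with nonzero initial state and exact probes. Suppose that a scheduler as in Problem 2 a.s. satisfies b) and keeps $X$ bounded, for every regular $\xi$. Then there is a $k$ for which it does not use $o(L_k)$ probes.

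*Proof.* See Appendix E. $\square$

**Remark 4.** Item 2 does not assume that the scheduler computes an estimate. It does assume that the scheduler cannot read the state, which would reveal the number of past successes.

## IV. Conclusion

Continuous, error-free monitoring is not needed to estimate DoS duration. With known error probabilities, $O(\log t\log\log t)$ random probes retain the duration guarantee of [2], almost surely for validity and with any prescribed confidence for the margin. This order is optimal. For attacks fixed in advance, each further power of conservatism adds exactly one logarithm to the iterated factor. For reactive attackers, conservatism does not reduce the order.

Two questions remain open: how the time to a valid estimate depends on the probing budget, and how many probes are needed when the attack is constrained on every window.

## Appendix

### A. Proof of Lemma 1

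Put $\lambda:=\eta/\rho^2$ and $G(s):=|\Theta(0,s)|$. We construct $t=u_k>\dots>u_0>0$ with $g(u_i)\le\lambda^i/\rho$. For $i=k$ this is the hypothesis.

Suppose $u_i$ is given, with $i\ge1$. Then $|\Xi(0,u_i)|>(1-\lambda)u_i$. By continuity, some $u_{i-1}\in(0,u_i)$ satisfies $|\Xi(u_{i-1},u_i)|=(1-\lambda)u_i$. Equivalently,

$$
u_{i-1}-G(u_{i-1})=\lambda u_i-G(u_i)=:w,\qquad\text{and}\qquad w\ge\lambda(1-1/\rho)u_i>0 .
$$

Both $G$ and $x\mapsto x/(w+x)$ are nondecreasing, so

$$
g(u_{i-1})=\frac{G(u_{i-1})}{w+G(u_{i-1})}\le\frac{G(u_i)}{w+G(u_i)}=\frac{g(u_i)}{\lambda}\le\frac{\lambda^{i-1}}\rho .
$$

Let $v_i$ be the largest integer power of $\rho$ not exceeding $u_i$. Then

$$
|\Xi(v_{i-1},v_i)|\ge(1-\lambda)u_i-(u_i-v_i)\ge(1-\lambda\rho)v_i>0 .
$$

This gives $v_{i-1}<v_i$ and the first inequality in (3). The second follows from $v_i/v_{i-1}\le\rho u_i/u_{i-1}\le\rho u_i/w$. $\square$

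### B. Proof of Theorem 1

Item 1 follows by summing the budgets of the levels, since $L_k$ is nondecreasing.

To study level $m$, condition on everything up to $T_m$. Imagine that all trials with $\rho^j>T_m$ are run whether or not the level has ended. These trials are independent, and they agree with the real ones until the level ends. Given the chain, $\hat z_i$ has mean $z_i:=|\Xi(v_{i-1},v_i)|/v_i$. By (6) and Hoeffding's inequality,

$$
\mathbb P(\hat z_i\ge z_i+\gamma_m)\le e^{-x_i},\qquad\mathbb P(\hat z_i\le z_i-\gamma_m)\le e^{-x_i}. \tag{8}
$$

Define

$$
C_m:=k\Big(1+\frac{2+\ln(4/\delta)}{2q^2\gamma_m^2}\Big),\qquad
c_m:=2^{-m-1}c\inf_{J\in\mathbb N_+}\frac{L_k(\rho^J)}{J\ln_kJ}.
$$

The last ratio is positive and tends to $\ln\rho$, so $c_m>0$. We take

$$
\pi_m:=\min\Big\{1,\ \frac{c_m}{8C_m},\ \frac{\delta c_m^2}{192C_m^2}\Big\}. \tag{9}
$$

**Lemma 2.** Conditionally on the past at $T_m$:

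1. if $g_\xi\le\rho^{-2k-2}\eta_m^k$, then level $m$ ends a.s.;
2. if $g(t)\ge\eta_m$ for all $t\ge\max\{1,T_m\}$, then level $m$ ends with probability at most $\delta$.

*Proof.* 1) Lemma 1 applies with $\eta=\eta_m$ at arbitrarily large $t$. So for infinitely many $j$, some choice of $d_1,\dots,d_k$ gives $z_i\ge1-\eta_m/\rho=1-\eta_m+2\gamma_m$ for all $i$. By (8) and $e^{-x_i}\le1/2$, such a trial is started and passes all stages with probability at least $\pi_m(2R_m)^{-k}$. By independence, a.s. one of them does.

2) Now every chain has $z_i\le1-g(v_i)\le1-\eta_m$, so stage $i$ passes with probability at most $e^{-x_i}$. The probability that some trial passes stage $k$ is at most $\sum_j\delta/(4j^2)<\delta/2$.

It remains to bound the probability of exceeding the budget. Let $X_j$ be the number of probes of trial $j$, with $X_j=0$ if it is not started. We have $n_i\le(C_m/k)\ln_{k+1-i}j$. For $i<k$, a started trial reaches stage $i+1$ with probability at most $e^{-x_i}\le1/\ln_{k-i}j$. Therefore

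$$
\mathbb EX_j\le\pi_mC_m\ln_kj,\qquad\mathbb EX_j^2\le\pi_mC_m^2(\ln_1j)^2 .
$$

If the budget is exceeded at a time in $(\rho^J,\rho^{J+1}]$, then $\sum_{j\le J}X_j>c_mJ\ln_kJ$. With $2^s\le J<2^{s+1}$, this implies

$$
\sum_{j<2^{s+1}}X_j>c_m2^s\ln_k2^s. \tag{10}
$$

Since $\ln_k(2x)\le2\ln_kx$ and $\pi_m\le c_m/(8C_m)$, the mean of the left side is at most half of the right side. Its variance is at most $\pi_mC_m^22^{s+1}(s+1)^2$. By Chebyshev's inequality, (10) holds for some $s\ge0$ with probability at most

$$
\frac{8\pi_mC_m^2}{c_m^2}\sum_{s\ge0}\frac{(s+1)^2}{2^s}=\frac{96\pi_mC_m^2}{c_m^2}\le\frac\delta2 .\qquad\square
$$

Suppose $g_\xi>0$. Since $T_m\ge\rho^m$ and $\eta_m\to0$, the second part of Lemma 2 applies to all $m$ beyond some deterministic $m_0$. Level $m_0+i$ is thus reached with probability at most $\delta^i$, so a.s. there is a final level $m$. By the first part, a.s. this level has $\rho^{-2k-2}\eta_m^k<g_\xi$. Item 2 follows from (1) and (5).

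For item 3, let $m$ be the least index with $\eta_m\le\eta$, so that $\eta_m>\eta/\rho$. With probability at least $1-\delta$, the estimator never goes beyond level $m$. In that case $1-\hat B_d(t)\ge\rho^{-3k-2}\eta^k=\theta\eta^k$ for all $t$. $\square$

### C. Proof of Theorem 2

An estimator with exact probes can simulate errors from its seed, so we assume exact probes. We build a random attack in which deep dips of $g$ can be hidden. Random attacks in this subsection are independent of the seed. By Fubini's theorem, a property that holds a.s. for every regular $\xi$ then holds a.s. under any a.s. regular random attack.

Fix $\Gamma>0$ and an integer $r\ge2$. The *cells* are the intervals $[n\Gamma,(n+1-2^{-n})\Gamma)$, $n\ge1$. The time outside the cells has total length $2\Gamma$ and is never attacked. Any set of cells is a DoS sequence with $\tau_n\le\Gamma$ and frequency-bound $1/\Gamma$. It is therefore regular as soon as $g_\xi>0$.

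*Window* $i\ge0$ is $[\Gamma r^i,\Gamma r^{i+1})$. In a *solid* window every cell is attacked. In a *fair* window the cells are attacked according to independent fair coins. The labels "solid" and "fair" may be random, but they are independent of these coins. We claim that

$$
\text{if at most }\nu\text{ consecutive windows are solid, then }g_\xi\ge\frac1{4r^\nu}\text{ a.s.} \tag{11}
$$

Let $F(t)$ be the length of the part of $[0,t]$ in fair windows. Given the labels, the strong law of large numbers yields $|\Theta(0,t)|=F(t)/2+o(t)$. The claim is clear if there are finitely many solid windows. Otherwise, for large $t$, let $[u,u')$ be the last maximal run of solid windows with $u\le t$. Then $u'\le r^\nu u$, and the preceding fair window has length at least $u/2$. Hence $F(t)\ge u/2+(t-u')^+\ge t/(2r^\nu)$, which proves (11).

For an integer $K\ge k+1$, *block* $j$ consists of the $k+1$ windows $Kj,\dots,Kj+k$. An a.s. regular random set of cells is a *$k$-decoy* if, for some $K$ and all sufficiently large $j$:

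- the content of block $j$ is independent of everything outside that block;
- each window of block $j$ is solid or fair, and is solid with probability at least $1/(k+1)$.

To *fill* a block is to make all its windows solid.

**Lemma 3.** Let a probing rule use $o(L_k)$ probes, and let $\xi^0$ be a $k$-decoy. Fill one block, chosen uniformly from $J<j\le2J$ and independently of everything else. Then the total variation distance between the laws of the record before and after filling tends to 0 as $J\to\infty$.

*Proof.* All expectations are taken under $\xi^0$, and $j$ ranges over $(J,2J]$ with $J$ large.

*Step 1: the likelihood ratio.* Let $\mathcal F_j$ be generated by the seed and the reports before block $j$. Starting from these data, simulate the probing rule through block $j$ as if the block were filled. Let $s_{j,i}$ be the number of distinct cells that the simulation probes in the first $i$ windows of the block, with $s_{j,0}=0$. These cells are determined by $\mathcal F_j$.

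Let $A_{j,i}$ be the event that all of these cells are attacked. It occurs exactly when the real reports agree with the simulated ones through the first $i$ windows, so it is determined by the record. Given the labels, cells are attacked independently, each with probability at least $1/2$. Considering the case in which the $i$-th window is solid, we get

$$
\mathbb P(A_{j,i}\mid\mathcal F_j)\ge\frac{2^{-s_{j,i-1}}}{k+1},\qquad1\le i\le k+1. \tag{12}
$$

Put $p_j:=\mathbb P(A_{j,k+1}\mid\mathcal F_j)$ and $Z_j:=\mathbf 1_{A_{j,k+1}}/p_j$. Given the seed and all cells outside block $j$, the event $A_{j,k+1}$ still has probability $p_j$. On this event, the entire record equals the record obtained with block $j$ filled. Hence $Z_j$ is the density of the law of the record with block $j$ filled. The distance to be bounded is therefore

$$
\mathbb E\Big(1-\frac1J\sum_jZ_j\Big)^+. \tag{13}
$$

*Step 2: the probing cannot escalate faster than a tower.* Let $X_j$ be the number of real probes in block $j$. By hypothesis,

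$$
\sum_jX_j\le N(\Gamma r^{K(2J+1)})=o(J\ln_kJ)\quad\text{a.s.}
$$

So there are deterministic numbers $b=b_J\to\infty$ with $b=o(\ln_kJ)$ such that $\sum_jX_j/(Jb)\to0$ in probability. Define the nondecreasing sequence

$$
w_0:=0,\qquad w_i:=b\,2^{w_{i-1}}\quad(1\le i\le k).
$$

We have $w_i=o(\ln_{k+1-i}J)$. This is clear for $i=1$. If it holds for $i-1$, then both $b$ and $2^{w_{i-1}}$ are $(\ln_{k+1-i}J)^{o(1)}$, so it holds for $i$. In particular, $w_k=o(\ln J)$.

Call $j$ *bad* if $s_{j,k}>w_k$, and *good* otherwise. This is decided by $\mathcal F_j$. For bad $j$, let $i$ be the least index with $s_{j,i}>w_i$. Then $s_{j,i-1}\le w_{i-1}$, and $X_j>w_i$ on $A_{j,i}$. With $X_j':=\min\{X_j,w_k\}$, inequality (12) gives

$$
\mathbb E(X_j'\mid\mathcal F_j)\ge\frac{w_i2^{-w_{i-1}}}{k+1}=\frac b{k+1}.
$$

If $D$ is the number of bad indices, it follows that

$$
\frac{Db}{k+1}\le\sum_jX_j+\sum_j\big(\mathbb E(X'_j\mid\mathcal F_j)-X'_j\big).
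$$

The last sum consists of martingale differences, so its second moment is at most $Jw_k^2=o(J^2)$. Dividing by $Jb$ shows that $D/J\to0$ in probability. Since $D\le J$, also $\mathbb ED/J\to0$.

*Step 3: averaging.* For good $j$ and large $J$, (12) gives $p_j\ge2^{-w_k}/(k+1)\ge J^{-1/2}$. The variables $\mathbf 1_{\{j\text{ good}\}}(Z_j-1)$ are thus martingale differences with second moments at most $J^{1/2}$. Since $Z_j\ge0$, the quantity (13) is at most

$$
\frac{\mathbb ED}J+\mathbb E\Big|\frac1J\sum_{j\text{ good}}(Z_j-1)\Big|\le\frac{\mathbb ED}J+J^{-1/4}\longrightarrow0.\qquad\square
$$

**Lemma 4.** Under the hypotheses of Lemma 3, one can fill infinitely many blocks of $\xi^0$, chosen independently of $\xi^0$ and with no two indices consecutive, so that the law of the record changes by at most $1/10$ in total variation. The resulting attack $\xi^1$ has $g_{\xi^1}\le r^{-k-1}$.

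*Proof.* After one application of Lemma 3, the attack is again a $k$-decoy. Apply the lemma repeatedly with $J_1,J_2,\dots$, where $J_{n+1}>2J_n$ and $J_n$ is so large that the $n$-th application changes the law by at most $2^{-n}/10$.

On any bounded time interval, $\xi^1$ agrees with the attack obtained after finitely many applications. So the bound $1/10$ holds for all events determined by the record on a bounded interval. These events form an algebra that generates the $\sigma$-field of the record, and the bound extends to that $\sigma$-field.

Finally, at the end $t$ of a filled block, $|\Theta(0,t)|\le t/r^{k+1}+2\Gamma$. $\square$

*Proof of item 1.* Suppose that a solution has order $\alpha<k+1$, with constant $\theta$, and uses $o(L_k)$ probes. Choose $r$ with $\theta(5r)^{-\alpha}>r^{-k-1}$, and take $\Gamma=1$ and $K=k+2$. Independently in each block, make one uniformly chosen window solid. All other windows are fair, including the one between consecutive blocks.

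By (11), $g_\xi\ge1/(4r)$ a.s. Delete all attacked cells that start before a sufficiently large deterministic time. This gives a $k$-decoy $\xi^0$ which, with probability at least $9/10$, has $g(t)\ge1/(5r)$ for all $t>0$. By Definition 3, $\mathbb P(M>r^{-k-1})\ge9/20$ under $\xi^0$.

The margin is a function of the record, so this event has positive probability under the attack $\xi^1$ of Lemma 4. But $\xi^1$ is a.s. regular, by (11) with $\nu=k+1$, and $g_{\xi^1}\le r^{-k-1}$. This contradicts (2).

*Proof of item 2.* Here we need one decoy that serves arbitrarily large $k$. Take $r=2$ and any $\Gamma$. Independently for each pair of windows $(2i,2i+1)$, make a uniformly chosen one solid and the other fair. By (11), this attack $\xi^0$ is a.s. regular. It is a $k$-decoy for every odd $k$, with $K=k+1$.

A solution has $M>0$ a.s. under $\xi^0$, so $\mathbb P(M>2^{-k-1})\ge1/2$ for some odd $k$. If the solution uses $o(L_k)$ probes, this event has positive probability under the attack $\xi^1$ of Lemma 4. Filled blocks are not consecutive, so $\xi^1$ has at most $k+3$ consecutive solid windows and is a.s. regular. Since $g_{\xi^1}\le2^{-k-1}$, this again contradicts (2). $\square$

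### D. Proof of Theorem 3

*Item 1.* Put $\rho:=\theta^{-1/4}$, and define $\eta_m$ and $\gamma_m$ by (4). Start at level 0, and output $1-\eta_m/\rho^3$ at level $m$. On $I_j:=(\rho^{j-1},\rho^j]$, $j\ge1$, with current level $m$, probe according to a Poisson process of rate $n_j/|I_j|$, where

$$
n_j:=4q^{-2}\gamma_m^{-2}\ln(4j^2/\delta).
$$

Let $\Sigma_j$ be the sum of the corrected reports in $I_j$, and put $e_j:=|I_j|(\Sigma_j/n_j-\gamma_m)$. At time $\rho^j$, raise the level by one if

$$
e_1+\dots+e_j>(1-\eta_m)\rho^j. \tag{14}
$$

We use the exponential supermartingale of a marked point process [9]. If points arrive at rate $\lambda$ and carry bounded marks $Y$ with a predictable conditional law, then $\exp\big(s\sum Y-\lambda\int\mathbb E_t(e^{sY}-1)\,dt\big)$ is a supermartingale. Here $\mathbb E_t$ denotes expectation under the law of a mark at time $t$.

For $|s|\le q$ we have $|sY|\le1$, and hence $e^{sY}-1\le sY+s^2/q^2$. Conditionally on the past at $\rho^{j-1}$, this gives

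$$
\mathbb E\exp\Big(s\Big(\Sigma_j-n_j\frac{|\Xi(\rho^{j-1},\rho^j)|}{|I_j|}\Big)\Big)\le e^{n_js^2/q^2}.
$$

Take $s=\pm\gamma_mq^2/2$ and apply Markov's inequality. We find that

$$
|\Xi(\rho^{j-1},\rho^j)|-2\gamma_m|I_j|\le e_j\le|\Xi(\rho^{j-1},\rho^j)| \tag{15}
$$

fails with probability at most $2e^{-n_jq^2\gamma_m^2/4}=\delta/(2j^2)$.

With probability at least $1-\delta$, (15) holds for all $j$. Then (14) implies $g(\rho^j)<\eta_m$, so every level $m$ that is reached has $\eta_m\ge\inf_{s\ge1}g(s)/\rho$. This proves the stated bound on $1-\hat B_d$.

By the Borel–Cantelli lemma, a.s. (15) holds for all large $j$. Then (14) implies $g(\rho^j)<\eta_m+o(1)$, so infinitely many raises would force $g_\xi=0$. On $\{g_\xi>0\}$ there is thus a final level $m$. For all large $j$, (14) fails, and (15) gives

$$
|\Xi(0,\rho^j)|\le(1-\eta_m+2\gamma_m)\rho^j+O(1)=(1-\eta_m/\rho)\rho^j+O(1).
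$$

Since $g(t)\ge g(\rho^j)/\rho$ on $I_{j+1}$, we get $g_\xi\ge\eta_m/\rho^2$. By (1), the final output is a duration-bound.

Lastly, $I_j$ contains more than $2n_j$ probes with conditional probability at most $e^{-n_j/3}\le j^{-2}$. Hence a.s. on $\{g_\xi>0\}$ we have $N(\rho^J)=O(J\ln J)$, that is, $N(t)=O(L_1(t))$.

*Item 2.* Suppose such an estimator exists. As before, assume exact probes, and use the cells of Appendix C with $\Gamma=1$. Let $\xi^0$ attack each cell independently with probability $1/2$. It is a.s. regular, so there is an integer $r\ge2$ with $\mathbb P(M>2/r)>0$ under $\xi^0$. Use the windows with this ratio $r$.

The reactive attacker keeps a *mode*, heavy or light. It redraws the mode by a fair coin at the first cell of each window and at each cell that follows a probed cell. With independent uniform variables $U_n\in[0,1]$, it leaves cell $n$ free exactly when $U_n\le1/r$ in heavy mode, or $U_n\le1-1/r$ in light mode. Cells with $U_n\le1/r$ are always free, so the attack is a.s. regular.

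Let $\sigma_{i,l}$ be the $l$-th mode of window $i$, and regard all modes as drawn in advance. The $l$-th distinct cell probed in window $i$ is governed by $\sigma_{i,l}$. Denote its status by $y_{i,l}$. Given the seed, the modes and the past reports, the variable $U_n$ of a newly probed cell is uniform. So the joint law of the modes and the record is unchanged if all pairs $(\sigma_{i,l},y_{i,l})$ are drawn independently in advance, with

$$
\mathbb P(\text{free}\mid\text{heavy})=1/r,\qquad\mathbb P(\text{free}\mid\text{light})=1-1/r .
$$

In this description the $y_{i,l}$ are independent fair coins, so the record has the same law as under $\xi^0$. Moreover, given the seed and all $y_{i,l}$, the record is determined, while the modes are independent and each is heavy with probability at least $1/r$.

Let $X_i$ be the number of probes in window $i$. That window uses at most $X_i+1$ modes. The events $E_i:=\{\sigma_{i,l}\text{ is heavy for all }l\le X_i+1\}$ are conditionally independent, with probabilities at least $r^{-X_i-1}$.

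Since the record has the same law as under $\xi^0$, a.s. $\sum_{i\le2J}X_i=o(J\ln J)$. For large $J$, at least half of the indices $J<i\le2J$ therefore have $r^{-X_i-1}\ge1/J$. So $\sum_ir^{-X_i-1}=\infty$, and by the second Borel–Cantelli lemma a.s. infinitely many $E_i$ occur.

At the end $t$ of such a window,

$$
|\Theta(0,t)|\le t/r+\operatorname{card}\{n<t:U_n\le1/r\}+2=(2/r+o(1))t .
$$

Thus $g_\xi\le2/r$ a.s., and requirement a) forces $M\le2/r$ a.s. But $M$ has the same law as under $\xi^0$, a contradiction. $\square$

### E. Proof of Theorem 4

*Item 1.* Let $g_\xi>0$, and condition on the run of the estimator. By Theorem 1 and (1), a.s. $0<M\le g_\xi$, and the slot lengths are nonincreasing and eventually equal to $\Delta:=M/(8a)$. Active slots are never adjacent, so $\underline\Delta\ge\Delta$.

A late slot produces a success with probability equal to its free length divided by $4\Delta$. The success indicators of the even slots are independent, and so are those of the odd slots. The strong law of large numbers gives $S(t)=|\Theta(0,t)|/(4\Delta)+o(t)$ a.s. Hence

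$$
\liminf_{t\to\infty}S(t)/t=2ag_\xi/M\ge2a .
$$

By (7), $V(t)\le V_0e^{-\beta t+o(t)}$, which gives a) with $\zeta=\beta/2$.

*Item 2.* Take the attack $\xi^0$ from the proof of item 2 of Theorem 2, with $r=2$ and $\Gamma:=4/a$. Since $\underline\Delta>0$ a.s., there is an odd $k$ such that the event $E:=\{\underline\Delta\ge\Gamma2^{-k-1}\}$ has probability at least $1/2$. This event is determined by the record.

Suppose that the scheduler uses $o(L_k)$ probes. Then $E$ has positive probability under the attack $\xi^1$ of Lemma 4, which is a.s. regular as shown in Appendix C.

Work on $E$, and let $t$ be the end of a late filled block. The block starts at $2^{-k-1}t$, so at most $t/\Gamma+1$ control instants precede it. Inside the block only the gaps between cells are free. There are at most $t/\Gamma$ gaps, and each is shorter than $\underline\Delta$, so each contains at most one control instant. Allowing for an impulse at $t$ itself,

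$$
S(t)\le2t/\Gamma+2=at/2+2 .
$$

For the scalar plant (7) is an equality, so $|X(t)|\ge\mu^2e^{\beta t/2}V_0$ at arbitrarily large $t$. Thus $X$ is unbounded with positive probability under an a.s. regular attack, a contradiction. $\square$
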